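# Collective quantum state tomography with rank-deficient measurements: algorithm design, lower bounds, and thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized collective tomography estimates $\rho_1\otimes\cdots\otimes\rho_n$ from $N$ joint measurements, where the $d$-dimensional states are distinct or identical. The closed-form algorithm of Xiao et al. runs in polynomial time and has mean squared error (MSE) $O(1/N)$ when the measurement map has full rank. We study how large a rank deficiency $k$ is compatible with both properties. The number $n\ge2$ is fixed. The measurement is assumed to determine all states stably, with conditioning and description length polynomial in $d$. We give a randomized algorithm with time and sample requirement $2^{O(\sqrt k)}\operatorname{poly}(d)$. For identical states we give a second one with requirement $k^{O(k^{1/n})}\operatorname{poly}(d)$. We then prove lower bounds under the randomized exponential time hypothesis. They show that the threshold for polynomial-time reconstruction is $k=\Theta(\log^2d)$ for distinct states and for two identical copies, and $k=(\log d)^{n+o(1)}$ for $n$ identical copies. The hard measurements have the statistically optimal MSE order $d^2/N$, and the hardness holds for constant accuracy with exact probabilities. Unconditionally, sum of squares (SOS) relaxations for distinct states can require degree $\Omega(\log d)$ on instances that our algorithm solves in polynomial time.

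## I. Introduction

Joint measurements on several copies of a state can extract more information than individual measurements [2], [3]. Their statistical limits have been studied in detail [4], [5]. Xiao et al. [1] posed the corresponding reconstruction problem for a prescribed joint measurement. They treated both distinct states (D-QST) and identical states (I-QST).

Their closed-form method recovers the whole tensor product by linear inversion and then factors it. Its guarantee requires a full-rank measurement map, a condition they call *weak informational completeness*. This asks for $d^{2n}$ independent outcomes to estimate $O(d^2)$ parameters. They note that the condition may be conservative, and they propose SOS optimization for the rank-deficient case.

If the rank falls short by $k$, one must find a product tensor near an affine space of dimension $k$. Finding a rank-one matrix in a subspace is NP-hard [6], although generic instances of sufficiently small dimension are tractable [7], [8]. An approximate version has an algorithm that is subexponential in the matrix size [9]. General polynomial solvers are exponential in $k$ [11]. In phase retrieval, testing consistency is NP-hard for certain almost injective measurements [10]. These results do not locate the tolerable rank deficiency. The cited hardness results also do not concern measurements that determine every state.

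The contributions of this paper are as follows.

(i) We design reconstruction algorithms for every stable, well-conditioned measurement, with no genericity assumption. They retain the $O(1/N)$ MSE scaling (Theorems 1 and 2).

(ii) We construct measurements that determine all mixed states with MSE $O(d^2/N)$ but are hard to invert. Under the randomized exponential time hypothesis (ETH), they give the thresholds in Table I (Theorem 3).

(iii) We prove an unconditional degree lower bound for the SOS formulation of [1] (Theorem 4).

**Table I.** Rank deficiency $k$ for stable measurements with polynomial size and conditioning, with $n$ fixed.

| Task | Polynomial time | Not polynomial time under randomized ETH |
|---|---|---|
| D-QST, $n\ge2$ | $O(\log^2d)$ | $\omega(\log^2d)$ |
| I-QST, $n=2$ | $O(\log^2d)$ | $\omega(\log^2d)$ |
| I-QST, $n\ge3$ | $O((\log d/\log\log d)^n)$ | $\omega(\log^nd)$ |

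Several ingredients have earlier counterparts. The exponent $k^{1/n}$ is suggested by Green's hyperplane restriction theorem [14] and the Eisenbud–Green–Harris conjecture [15]. Lemma 2 is a quantitative relative of the former. Lemma 4 extends a determinantal construction for rectangular multiparameter eigenvalue problems, due to Alsubaie and developed in [12], to staircase supports. It extracts roots by the derivative technique of [13]. The associativity calculation in Lemma 1 adapts the classical solution of the sine addition equation [16].

Section II formulates the problem, and Section III presents the algorithms and their error analysis. Section IV constructs the hard examples. Section V treats SOS optimization, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm. Constants $c,C>0$ may depend on $n$. A *sign vector* has independent uniform $\pm1$ entries. A complex matrix is *rational* if its real and imaginary parts are. Running times count bit operations.

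## II. Problem formulation

### A. Preliminary knowledge

Let $\{P_l\}$ be a rational positive-operator-valued measure (POVM) on $(\mathbb C^d)^{\otimes n}$, and put $\Phi(A)=(\operatorname{Tr}P_lA)_l$.

- In D-QST the unknown is $\rho=(\rho_1,\dots,\rho_n)$. The domain of $\Phi$ is the space of Hermitian operators.
- In I-QST the unknown is one state $\rho=\rho_1=\dots=\rho_n$. The domain is the subspace of permutation-invariant Hermitian operators.

In both cases write $p(\rho)=\Phi(\rho_1\otimes\cdots\otimes\rho_n)$. The frequency vector from $N$ independent measurements is
$$\hat Y=p(\rho)+e,\qquad \mathbb E\|e\|^2\le 1/N. \tag{1}$$

We expand a state as $\Omega_0+\sum_ax_a\Omega_a$. Here $\Omega_0=I/d$, and the remaining $\Omega_a$ form a rational orthogonal basis of the traceless Hermitian matrices, with norms in $[1,2]$. Operators on several copies are expanded in the product basis.

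### B. Weakly informational-incomplete scenario

**Definition 1.** The *deficiency* of the POVM is $k=\dim\ker\Phi$. The POVM is *$\sigma$-stable*, where $0<\sigma\le1$, if
$$\|p(\rho)-p(\rho')\|\ge\sigma\|\rho-\rho'\| \tag{2}$$
for all physical $\rho,\rho'$. A *size bound* is an integer $B$ that bounds $d$, the bit length of the POVM, $1/\sigma$, and the reciprocal of the least nonzero singular value of $\Phi$.

Weak informational completeness implies $k=0$. Differentiating (2) at interior points and using continuity gives
$$\|Dp(\rho)\Delta\|\ge\sigma\|\Delta\| \tag{3}$$
for every physical $\rho$ and every traceless direction $\Delta$.

By (1) and (2), a global minimizer of $\|\hat Y-p(\cdot)\|$ over physical states has MSE at most $4/(\sigma^2N)$. For a stable POVM, the remaining difficulty is therefore computational.

**Problem 1.** Given a $\sigma$-stable POVM, a size bound $B$, and the outcome counts, compute a physical estimate with MSE $O(1/(\sigma^2N))$.

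**Remark 1.** Stability with $\sigma=c/d$ gives MSE $O(d^2/N)$, which is the best possible order for fixed $n$. At the maximally mixed state, the score is a sum of $n$ single-copy scores. The Gill–Massar inequality [17] therefore bounds the trace of the Fisher information by $O(d^2)$. The trace of its inverse, and hence $N$ times the asymptotic minimax MSE, is $\Omega(d^2)$.

## III. Reconstruction algorithms

### A. Algorithm design

Let $\delta$ be a power of two such that $\epsilon=\delta^{2n}$ lies in $[N^{-1/3},4^nN^{-1/3}]$. The algorithms have four steps and differ only in the second.

**Step 1: Linear inversion.** Compute $\Phi^+\hat Y$, and add a multiple of the identity to obtain an operator $A_0$ of unit trace. Compute a rational orthogonal basis $W^{(1)},\dots,W^{(k)}$ of $\ker\Phi$ with norms in $[1,2]$. These operators are traceless. Put
$$A(z)=A_0+\sum_{j=1}^kz_jW^{(j)}.$$
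If $k=0$, take the marginals of $A_0$ as the only candidate and go to Step 3.

**Step 2a: Candidates for D-QST or I-QST.** For $1\le i<n$, let $\alpha_i(z)$ be the coordinate vector of the marginal of $A(z)$ on copies $1,\dots,i$. Let $\beta_i(z)$ be that of the marginal on copy $i+1$. Arrange the coordinates of the marginal on copies $1,\dots,i+1$ as a matrix $Z_i(z)$, and set
$$F_i(z)=Z_i(z)-\alpha_i(z)\beta_i(z)^T.$$

Take $K=O(k)$ from Lemma 3 in the Appendix. Draw independent sign vectors $u_{ij},v_{ic}$ for $j,c\le K$. Let $H(z)$ be the vector with entries
$$u_{ij}^TF_i(z)v_{ic},\qquad 1\le i<n,\quad jc\le K.$$
Draw a matrix $\Gamma$ with $k$ rows and independent entries uniform in $\{1,\dots,10k\}$. Introduce new unknowns and form the square system
$$y_{ij}=u_{ij}^T\alpha_i(z),\qquad x_{ic}=v_{ic}^T\beta_i(z),\qquad
\Gamma\big(u_{ij}^TZ_i(z)v_{ic}-y_{ij}x_{ic}\big)_{i,\ jc\le K}=0. \tag{4}$$

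Give $y_{ij}$ the index $(n-1)(j-1)+i$, index the $x_{ic}$ in the same way, and append $z$ to the $x$-variables. Every nonlinear monomial in (4) then has the form $y_jx_c$ with $jc\le n^2K$. Apply the solver of Lemma 4 with accuracy $\epsilon$. Each returned $z$ gives a candidate, namely the one-copy marginals of $A(z)$.

Repeat this step $\lceil 2^{C\sqrt k}\log N\rceil$ times.

**Step 2b: Candidates for I-QST.** The operator $A(z)$ defines a linear functional $\mathcal E_z$ on polynomials of degree at most $n$ in the state coordinates $x$. Its value on $x_{a_1}\cdots x_{a_i}$ is the coefficient of $\Omega_{a_1}\otimes\cdots\otimes\Omega_{a_i}\otimes\Omega_0^{\otimes(n-i)}$. Thus $\mathcal E_z(1)=1$. For the $n$th tensor power of a state, the corresponding functional is evaluation at that state.

Draw $ns$ sign vectors $u_j$, where $s=\lceil2(8k)^{1/n}\rceil$. Draw a vector $v$ with independent entries uniform in $\{0,\dots,n\}$. For $y\in\mathbb R^{ns}$, let $z(y)$ minimize
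$$\epsilon^2\|z\|^2+\sum_{j}\sum_g\mathcal E_z\big((u_j^Tx-y_j)g\big)^2, \tag{5}$$
where $g$ ranges over the monomials of degree less than $n$. By Cramer's rule, $z(y)$ is a rational function of degree $O(k)$ with a common positive denominator. For $0\le i<n$, define
$$R_i(y,t)=\frac{\mathcal E_{z(y)}\big((v^Tx-t)^i\,x\big)}{\mathcal E_{z(y)}\big((v^Tx-t)^i\big)}. \tag{6}$$

Regard $p$ as a polynomial in $x$. Let $\mathcal U_i\subset\mathbb R^{ns+1}$ be the set on which the denominator in (6) is nonzero and $\|p(R_i(y,t))-\hat Y\|<\delta$. Compute a point in every connected component of every $\mathcal U_i$. The values of $R_i$ at these points, to accuracy $\delta$, are the candidates.

Repeat this step $\lceil C\log N\rceil$ times.

**Step 3: Selection.** Project each candidate onto the physical states. Keep a projected candidate $\bar\rho$ with the smallest residual $\|\hat Y-p(\bar\rho)\|$.

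**Step 4: Refinement.** Replace $\bar\rho$ by the projection of
$$\bar\rho+Dp(\bar\rho)^+\big(\hat Y-p(\bar\rho)\big)$$
onto the physical states. Do this $n+1$ times and output the result $\hat\rho$. All projections return rational physical states and are computed to accuracy $1/N$.

### B. Error analysis

Expectations include the randomness of the algorithms.

**Theorem 1.** Consider D-QST or I-QST with a $\sigma$-stable POVM of deficiency $k$ and size bound $B$. There is
$$T=2^{O(\sqrt k)}B^{O(1)}$$
such that, for $N\ge T$, the algorithm with Step 2a runs in time $T(\log N)^{O(1)}$ and satisfies
$$\mathbb E\|\hat\rho-\rho\|^2\le\frac{2}{\sigma^2N}\quad\text{for every physical }\rho.$$

**Theorem 2.** Under the same assumptions in I-QST, the algorithm with Step 2b has the same guarantees with
$$T=(k+2)^{O(k^{1/n})}B^{O(1)}.$$

*Proof of Theorems 1 and 2.* Write $a\lesssim b$ if $a\le Mb$ for a quantity $M$ of the same form as $T$. We enlarge the constants in $T$ at the end, so that $M\delta$ is as small as needed for each such $M$.

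*1) Error in Step 1.* Changing one outcome changes $\|e\|$ by at most $\sqrt2/N$. By (1) and the bounded differences inequality, $\|e\|\le\epsilon$ except with probability $N^{-2}$. Fix data with this property.

Let $z^*$ be the coordinates of the projection of the true tensor product onto $\ker\Phi$. Then
$$\|z^*\|\le1,\qquad\|A(z^*)-\rho_1\otimes\cdots\otimes\rho_n\|\lesssim\epsilon. \tag{7}$$
We show next that, except with probability $N^{-2}$, some candidate is within distance $\lesssim\delta$ of $\rho$. For $k=0$ this follows from (7).

*2) Error in Step 2a.* For $W\in\ker\Phi$, denote marginals by subscripts and define
$$\Lambda_iW=W_{1\dots i+1}-W_{1\dots i}\otimes\rho_{i+1}-\rho_1\otimes\cdots\otimes\rho_i\otimes W_{i+1}.$$
Induction on the number of copies gives
$$W=\sum_{i=1}^n\rho_1\otimes\cdots\otimes W_i\otimes\cdots\otimes\rho_n+\sum_{i=1}^{n-1}\Lambda_iW\otimes\rho_{i+2}\otimes\cdots\otimes\rho_n. \tag{8}$$
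Apply $\Phi$ and use (3), noting that in I-QST all the $W_i$ are equal. This gives $\max_i\|W_i\|\lesssim\max_i\|\Lambda_iW\|$. Substituting into (8), we obtain
$$\|W\|\lesssim\max_i\|\Lambda_iW\|. \tag{9}$$

By (7), $\|F_i(z^*)\|\lesssim\epsilon$, and $DF_i(z^*)$ differs by $\lesssim\epsilon$ from $\Lambda_i$ written in coordinates. Apply Lemma 3 to each space $\Lambda_i(\ker\Phi)$. With probability at least $2^{-O(\sqrt k)}$ all $n-1$ applications succeed. By (9), the least singular value of $DH(z^*)$ is then $\gtrsim1$.

Let $O$ be a $q\times k$ matrix whose columns are an orthonormal basis of the range of $DH(z^*)$. Fix all rows of $\Gamma$ but one, and choose a unit vector $a$ orthogonal to the corresponding $k-1$ rows of $\Gamma O$. Some entry of $Oa$ has modulus at least $q^{-1/2}$. Hence the remaining row of $\Gamma O$ lies at distance less than $1/(2\sqrt q)$ from the span of the others with probability at most $1/(10k)$. By a union bound, with probability at least $0.9$ the least singular value of $\Gamma O$ is at least $1/(2\sqrt{qk})$.

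Extend $z^*$ to a point $w^*$ using the linear equations in (4). Eliminating the new unknowns reduces the Jacobian at $w^*$ to $\Gamma DH(z^*)$. Therefore the system $\Psi$, as perturbed by the solver, satisfies
$$\|\Psi(w^*)\|\lesssim\epsilon,\qquad\|D\Psi(w^*)^{-1}\|\lesssim1,\qquad\|D^2\Psi\|\lesssim1.$$
The map $w\mapsto w-D\Psi(w^*)^{-1}\Psi(w)$ is then a contraction of a ball about $w^*$ of radius $\lesssim\epsilon$. Its fixed point is a real solution, which the solver lists.

For every fixed choice of (4), the solver succeeds with probability at least $0.9$. One repetition therefore succeeds with probability at least $2^{-O(\sqrt k)}$. Lemma 4 gives the running time.

*3) Error in Step 2b.* Let $x^*$ be the true coordinates. Put $y_j^*=u_j^Tx^*$, $t^*=v^Tx^*$ and $\bar z=z(y^*)$. Define the symmetric tensors
$$M_i=\mathcal E_{\bar z}\big((x-x^*)^{\otimes i}\big),\qquad0\le i\le n.$$
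By (7), the value of (5) at $(y^*,z^*)$ is $\lesssim\epsilon^2$. The same holds at the minimizer $\bar z$. Thus the contraction of $M_n$ with each $u_j$ has norm $\lesssim\epsilon$.

The tensors $(\mathcal E_z-\mathcal E_{z^*})((x-x^*)^{\otimes n})$, for $z\in\mathbb R^k$, form a linear space of dimension at most $k$ that does not depend on the $u_j$. By (7), $M_n$ is within $\lesssim\epsilon$ of this space. Lemma 2 shows that $\|M_n\|\lesssim\epsilon$ with probability at least $1/2$. Since $M_0=1$, there is then an $i<n$ with
$$M_i\ne0,\qquad\|M_{i+1}\|\lesssim\epsilon^{1/n}\|M_i\|.$$

A largest entry of $M_i$ involves at most $n$ coordinates. Fix all other entries of $v$. The polynomial $M_i(v,\dots,v)$ in the remaining entries has a coefficient of modulus $\gtrsim\|M_i\|$. By interpolation, its modulus is $\gtrsim\|M_i\|$ at one or more of at most $(n+1)^n$ grid points. So, with constant probability,
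$$\|R_i(y^*,t^*)-x^*\|=\frac{\|M_{i+1}(v,\dots,v,\cdot)\|}{|M_i(v,\dots,v)|}\lesssim\epsilon^{1/n}=\delta^2.$$
In particular, $(y^*,t^*)\in\mathcal U_i$.

By (3) and Taylor expansion, every unit-trace Hermitian matrix at distance $r\le1$ from $\rho$ has residual at least $\sigma r-B^{O(1)}r^2-\epsilon$. At $r=3\delta/\sigma$ this exceeds $\delta$. The map $R_i$ is continuous on $\mathcal U_i$, so the image of the component containing $(y^*,t^*)$ cannot cross the sphere of this radius. Every point of that component gives a suitable candidate.

For the running time, $\mathcal U_i$ is defined by sign conditions on two polynomials of degree $O(k)$ in $O(k^{1/n})$ variables. They can be computed by interpolation. We use the following result [11, Ch. 13]. For a fixed number of rational polynomials of degree $D\ge2$ in $q$ variables, one can compute algebraic points meeting every connected component of every sign condition, in time $D^{O(q)}$ times a polynomial in the coefficient bit length. The points are given by univariate representations, from which the values of $R_i$ can be approximated in polynomial time.

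*4) Error in Steps 3 and 4.* Projection does not increase the distance to $\rho$. Some projected candidate therefore has residual $\lesssim\delta$. By (2), the selected one has error $\lesssim\delta$.

By (3), a refinement step changes the error $r$ to at most
$$\|e\|/\sigma+B^{O(1)}r^2+1/N.$$
After $n$ steps the error is $\lesssim\epsilon+\delta^{2^n}\lesssim\epsilon$. Since $\epsilon^2=O(N^{-2/3})$, after the last step it is at most $(\|e\|+0.1N^{-1/2})/\sigma$. The squared error never exceeds $2n$. Including the two failure events, (1) gives
$$\mathbb E\|\hat\rho-\rho\|^2\le\frac{1.21}{\sigma^2N}+\frac{4n}{N^2}\le\frac2{\sigma^2N}.\qquad\blacksquare$$

## IV. Hard examples and lower bounds

We encode the solution of a Boolean formula in a state. The measurement must be stable on all states, including those unrelated to any assignment. To match Theorem 1, the encoding must also use only linearly many coordinates.

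### A. A stable quadratic system

For a clause $C$, let $v_C$ be the indicator that $C$ is violated.

**Lemma 1.** Let $\varphi$ be a CNF formula in variables $\omega_1,\dots,\omega_\nu\in\{\pm1\}$ with at most one satisfying assignment. Suppose it has at most $S$ clauses, each of width at most four, where $S\ge\nu$. Let $1\le b\le\nu$ be an integer.

In time $S^{O(1)}$ one can construct $h=O(S\nu/b)$ functions $f_1=\omega_1,f_2,\dots,f_h$ and polynomials $Q_j$ on $\mathbb R^h$ of degree at most two. Each $Q_j$ has $O(1)$ terms with bounded rational coefficients, and the following hold.

(i) Each $f_a$ is a multilinear polynomial of degree at most five whose coefficients have absolute sum at most one.

(ii) On $\{\pm1\}^\nu$, each function $Q_j(f(\omega))$ is $0$, some $v_C$, or some $v_C\omega_i$.

(iii) For all $x\in[-2,2]^h$ and $\dot x\in\mathbb R^h$,
$$\max_j|DQ_j(x)\dot x|\ge c\,2^{-8b}\|\dot x\|_\infty.$$

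*Proof.* Split the variables into $\lceil\nu/b\rceil$ consecutive blocks of length at most $b$. Within each block define
$$t_i=\tfrac34\omega_i+\tfrac14t_{i+1}, \tag{10}$$
omitting the last term at the end of the block. Call the first $t_i$ of each block its *marker*. Let $\mathcal M$ contain all variables and all nonempty products of distinct variables from a single clause.

The list $f$ consists of the following functions, with repetitions removed:

- the members of $\mathcal M$;
- all $t_i$, and all $\omega_it_{i+1}$ within a block;
- $\theta^2$ and $\theta g$, for every marker $\theta$ and every $g\in\mathcal M$.

This gives (i) and the bound on $h$. Write $x(g)$ for the coordinate indexed by $g$, with $x(1)=1$ and $\dot x(1)=0$. Expanding $v_C$ in monomials gives an affine form $V_C(x)$. The polynomials $Q_j$ are:

- the linear relations (10);
- $x(g_1)x(g_2)-x(g_3)x(g_4)$, for every identity $g_1g_2=g_3g_4$ among the listed functions and $1$;
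- all $V_C(x)$ and all $V_C(x)x(\omega_i)$.

This gives (ii). For (iii), normalize $\|\dot x\|_\infty=1$, and suppose that all the derivatives have modulus at most $\eta=c_02^{-8b}$. We derive a contradiction for a small absolute constant $c_0$.

*1) Some marker moves.* Whenever $f,g,fg$ are listed or equal to $1$,
$$\dot x(fg)=x(f)\dot x(g)+x(g)\dot x(f)+O(\eta). \tag{11}$$
Let $\alpha=|\dot x(\omega_{i_0})|=\max_i|\dot x(\omega_i)|$. By (10), $|\dot x(t_i)|\le\alpha+O(\eta)$. Every other listed function is reached by a bounded number of products, so (11) implies $\alpha\ge c$.

The identity $\omega_i^2=1$ gives $x(\omega_i)\dot x(\omega_i)=O(\eta)$. Apply (11) to $\omega_i\cdot(\omega_it_{i+1})=t_{i+1}$ and multiply by $\dot x(\omega_i)$. Since $x\in[-2,2]^h$,
$$\dot x(t_{i+1})\dot x(\omega_i)\ge-2\dot x(\omega_i)^2-O(\eta).$$
Now (10) gives $\dot x(t_i)\dot x(\omega_i)\ge\dot x(\omega_i)^2/4-O(\eta)$, which also holds at the end of a block. Consequently, within a block,
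$$|\dot x(\omega_i)|\le4|\dot x(t_i)|+O(\sqrt\eta),\qquad|\dot x(t_{i+1})|\le16|\dot x(t_i)|+O(\sqrt\eta).$$
Let $\theta$ be the marker of the block containing $i_0$. Then $\alpha\le16^b(|\dot x(\theta)|+O(\sqrt\eta))$. Thus $|\dot x(\theta)|\ge c16^{-b}$, and $\eta':=\eta/\dot x(\theta)^2=O(c_0)$.

*2) The marker produces two assignments.* Put $\kappa(f,g)=x(fg)-x(f)x(g)$. Differentiate the relation for $(fg)\cdot g'=f\cdot(gg')$ and substitute (11). This yields
$$\kappa(f,g)\dot x(g')=\kappa(g,g')\dot x(f)+O(\eta).$$
Apply it to the triples $(f,g,\theta)$ and $(g,\theta,\theta)$. With $\mu=\kappa(\theta,\theta)/\dot x(\theta)^2$, we get
$$\kappa(f,g)=\mu\,\dot x(f)\dot x(g)+O(\eta') \tag{12}$$
whenever $f,g\in\mathcal M$ and $fg\in\mathcal M\cup\{1\}$.

Take $f=g=\omega_{i_0}$. Since $x(\omega_{i_0})=O(\eta)$, we find $\mu\alpha^2=1+O(\eta')$. Hence $0<\mu=O(1)$. By (11) and (12), the points $x^\pm=x\pm\sqrt\mu\,\dot x$ satisfy
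$$x^\pm(fg)=x^\pm(f)x^\pm(g)+O(\eta')$$
for the same pairs $f,g$. In particular, each $x^\pm(\omega_i)$ is within $O(\eta')$ of a sign. Rounding gives assignments $\omega^\pm$ with $x^\pm(g)=g(\omega^\pm)+O(\eta')$ for all $g\in\mathcal M$. They differ at $i_0$.

*3) Both assignments satisfy $\varphi$.* The polynomial $V_C$ gives $DV_C\dot x=O(\eta)$. The polynomial $V_C(x)x(\omega_{i_0})$ then gives $V_C(x)=O(\eta)$. Thus $v_C(\omega^\pm)=O(\eta')$ for every clause. These values lie in $\{0,1\}$, so they vanish when $c_0$ is small. This contradicts uniqueness. $\blacksquare$

### B. The collective measurement

From now on, put
$$\gamma=2\ \text{ for D-QST},\qquad\gamma=n\ \text{ for I-QST}.$$
Take $\varphi$ and $b$ as in Lemma 1. Let $d\ge(2^bS)^C$ be a power of two, with $C$ sufficiently large.

Label $2h$ computational basis vectors by $|a,\pm\rangle$, and let $E_{a,\pm}$ be their projectors. Set $w_1=1/2$ and $w_a=1/(2h-2)$ for $a>1$. By Lemma 1(i),
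$$\rho(\omega)=\sum_{a,\pm}w_a\frac{1\pm f_a(\omega)}2E_{a,\pm} \tag{13}$$
is a state. The hard input is
$$A_\omega=\rho(\omega)^{\otimes\gamma}\otimes(I/d)^{\otimes(n-\gamma)}.$$
It belongs to the space $\mathcal H=\operatorname{span}\{E_{a,\pm}\}^{\otimes\gamma}\otimes I^{\otimes(n-\gamma)}$, which has dimension $(2h)^\gamma$.

Define the observables
$$X_a=\frac{E_{a,+}-E_{a,-}}{w_a},\qquad J_a=\frac{E_{a,+}+E_{a,-}}{w_a}-I.$$
Their expectations in $\rho(\omega)$ are $f_a(\omega)$ and $0$. Write $X\circ X'=(X\otimes X'+X'\otimes X)/2$. Obtain $\hat Q_j$ from $Q_j$ by replacing $x_ax_c$ with $X_a\circ X_c$, where $x_0=1$ and $X_0=I$.

The POVM chooses one of the following four procedures with equal probability. All random choices are uniform and are recorded in the outcome.

(a) On a random copy, measure a random one of the $d$ bases that complete the computational basis to a full set of mutually unbiased bases. For $d$ a power of two, their projectors can be chosen rational [18].

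(b) On a random copy, measure the computational basis. On the first $\gamma$ copies, merge the $2h$ outcomes $(a,\pm)$ into one.

(c) Choose $O$ from a list and measure $\{(I\pm O/G)/2\}$, where the integer $G=S^{O(1)}$ bounds all operator norms in the list. The list consists of $J_a$, $\hat Q_j$, $J_a\circ X_c$ and $X_a\otimes I-I\otimes X_a$. Each is placed on any copy, or any ordered pair of copies, among the first $\gamma$.

(d) Let $\mathcal V$ be the span of $\mathcal H^\perp$ and all effects in (a)–(c). Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Choose a Pauli operator $P$ on the whole system and measure $\{(I\pm d^{-n}\Pi(P))/2\}$.

**Proposition 1.** This POVM can be constructed in time $d^{O(1)}$. It is $(c/d)$-stable, has size bound $d^C$, and has deficiency at most $(2h)^\gamma$. If $\omega$ satisfies $\varphi$, then $\Phi(A_\omega)$ can be computed in time $d^{O(1)}$ without knowing $\omega$.

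*Proof. 1) Rank and conditioning.* The effects span $\mathcal V$, so the kernel on all Hermitian operators is $\mathcal V^\perp\subset\mathcal H$. For $A\in\mathcal V$,
$$\sum_P\operatorname{Tr}(\Pi(P)A)^2=d^n\|A\|^2.$$
Hence all nonzero singular values are at least $d^{-O(1)}$. When $\gamma=n$, the space $\mathcal V$ is permutation invariant, so the same bound holds on the I-QST domain. Computing $\Pi$ is rational linear algebra of polynomial size.

*2) Data.* Since $A_\omega$ is diagonal, its probabilities in (a) do not depend on $\omega$. Neither do those in (b), because of the merged outcome. If $\omega$ satisfies $\varphi$, every observable in (c) has expectation zero.

Solve for any $A\in\mathcal H$ with these probabilities in (a)–(c). Then $A-A_\omega\in\mathcal V^\perp$, so $A$ also gives the correct probabilities in (d).

*3) Stability.* It suffices to compare two arbitrary tuples of states, since I-QST is a special case. Put $\Delta_i=\rho_i-\rho_i'$ and $\eta=\|p(\rho)-p(\rho')\|$.

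The sum of $\langle\psi|\Delta_i|\psi\rangle^2$ over the vectors in (a) is the squared norm of the off-diagonal part of $\Delta_i$. That part therefore has norm $O(d\eta)$. By (b), the unmerged diagonal entries have total norm $O(\eta)$.

By (c), the expectations of each listed observable differ by at most $S^{O(1)}\eta$. Put $\dot x_a=\operatorname{Tr}\Delta_1X_a$. For $i\le\gamma$,
$$|\operatorname{Tr}\Delta_iJ_a|+|\operatorname{Tr}\Delta_iX_a-\dot x_a|\le S^{O(1)}\eta. \tag{14}$$
These expectations determine the merged diagonal entries, so it remains to bound $\dot x$.

Let $\bar\rho_i=(\rho_i+\rho_i')/2$. Let $x_a$ and $\lambda_a$ be the expectations of $X_a$ and $J_a$ in $(\bar\rho_1+\bar\rho_2)/2$. Positivity gives $|x_a|\le1+\lambda_a$. We also have
$$\rho_1\otimes\rho_2-\rho_1'\otimes\rho_2'=\Delta_1\otimes\bar\rho_2+\bar\rho_1\otimes\Delta_2.$$
Pair this identity with $J_a\circ X_c$ and with $\hat Q_j$, and use (14). We obtain
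$$|\lambda_a\dot x_c|\le S^{O(1)}\eta,\qquad|DQ_j(x)\dot x|\le S^{O(1)}\eta.$$
If some $\lambda_a>1$, the first inequality bounds $\dot x$. Otherwise $x\in[-2,2]^h$, and Lemma 1(iii) applies to the second. In both cases $\|\dot x\|_\infty\le2^{8b}S^{O(1)}\eta$. Altogether,
$$\|\rho-\rho'\|\le O\big(d+2^{8b}S^{O(1)}\big)\eta=O(d)\eta.\qquad\blacksquare$$

### C. Computational lower bound

Call a POVM *admissible* if it is $(c/d)$-stable and has size bound $d^C$, with the constants of Proposition 1. By Remark 1, admissible POVMs have the optimal MSE order.

Call a randomized algorithm *successful* on a class of POVMs if it has MSE at most $1/25$ when given any POVM in the class and the exact vector $p(\rho)$ of any rational $\rho$. Exact probabilities allow samples to be simulated, so the lower bounds also cover estimators that draw their data within the stated time.

The randomized ETH asserts that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

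**Theorem 3.** Let $\gamma=2$ for D-QST and $\gamma=n$ for I-QST.

(i) Assume the randomized ETH, and let $k(d)/\log^\gamma d\to\infty$. No $d^{O(1)}$-time algorithm is successful on all admissible POVMs of deficiency at most $k(d)$.

(ii) Under the same assumption, no $2^{o(k^{1/\gamma})}d^{O(1)}$-time algorithm is successful on all admissible POVMs.

(iii) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\beta>0$. No $d^{O(1)}$-time algorithm is successful on all admissible POVMs of deficiency at most $d^\beta$.

*Proof.* By (13), $\operatorname{Tr}\rho(\omega)(E_{1,+}-E_{1,-})=\omega_1/2$. An estimate that does not give this quantity the correct sign has squared error at least $1/8$. If $\varphi$ is uniquely satisfiable, a successful algorithm applied to Proposition 1 therefore finds $\omega_1$ with probability at least $17/25$.

Repeat, take a majority, and do the same with each variable in the role of $\omega_1$. Finally, check the resulting assignment. Reject if the data cannot be constructed or the time bound is exceeded. This decides satisfiability for formulas with at most one solution.

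We use two published results. First, if 3-SAT with at most one solution has randomized $O(2^{\varepsilon\nu})$-time algorithms for every $\varepsilon>0$, then so does 3-SAT [20]. Second, in time $2^{\varepsilon\nu}\nu^{O(1)}$, a 3-CNF formula can be written as a disjunction of at most $2^{\varepsilon\nu}$ such formulas on the same variables, each with $O_\varepsilon(\nu)$ clauses [19]. The second operation preserves the promise of at most one solution.

For each resulting formula take $b=\lceil\varepsilon\nu\rceil$ and the least allowed $d$. For large $\nu$,
$$\log d=\Theta(\varepsilon\nu),\qquad h=O_\varepsilon(\nu),\qquad k=O_\varepsilon(\nu^\gamma)=O_\varepsilon(\log^\gamma d).$$
An algorithm excluded in (i) or (ii) would give total time $2^{O(\varepsilon\nu)+o(\nu)}$. The constant in $O(\varepsilon\nu)$ does not depend on $\varepsilon$, so this contradicts the randomized ETH.

For (iii), take $b=1$ and let $d$ be a sufficiently large polynomial in $S$. Satisfiability with at most one solution is NP-hard under randomized reductions [21]. $\blacksquare$

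Taking $B=d^{O(1)}$ in Theorems 1 and 2 gives the middle column of Table I. Theorem 3(i) gives the last column.

## V. Sum of squares optimization

The SOS formulation in [1] minimizes $\|\hat Y-p(\rho)\|^2$ over unit-trace Hermitian matrices. It imposes positivity through $e_r(\rho_i)\ge0$, where $e_r$ is the $r$th elementary symmetric function of the eigenvalues.

Its degree-$D$ moment relaxation minimizes $\tilde{\mathbb E}\|\hat Y-p(\rho)\|^2$ over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $D$. The constraints are $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}[q^2\pi]\ge0$ whenever the degree permits. We allow $\pi$ to be any product of the positivity polynomials, which only strengthens the relaxation.

We say that degree $D$ *fails* if, for exact data from some $\rho$, an optimal functional has a mean at squared distance at least $1/2$ from $\rho$. In that case the relaxation does not determine the state even to constant accuracy.

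**Theorem 4.** For infinitely many $d$, there is an admissible POVM of deficiency $O(\log^\gamma d)$ for which every degree $2n\le D\le c\log d$ fails. Without the restriction on deficiency, the same holds for $2n\le D\le d^c$.

*Proof.* By [22], [23], for all large $\nu$ there is an unsatisfiable 3-CNF formula on $\omega_2,\dots,\omega_\nu$, with $O(\nu)$ clauses, that has a pseudoexpectation of degree $\Omega(\nu)$. This is a normalized functional that, within its degree, is nonnegative on squares and vanishes on multiples of $\omega_i^2-1$ and of every $v_C$.

Add a variable $\omega_1$. Require the original clauses when $\omega_1=-1$, and require all variables to equal $1$ when $\omega_1=1$. The new formula has width four, and its only solution is the all-ones assignment. Extend the pseudoexpectation by setting $\omega_1=-1$. Apply Proposition 1, take the exact data of the true solution, and define $\tilde{\mathbb E}$ by substituting the factors of $A_\omega$ for the unknown states.

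For every monomial $g$, we have $1\pm g=(1\pm g)^2/2$ on the cube. By Lemma 1(i), each diagonal entry in (13) is therefore a sum of squares of polynomials of degree at most five. Each $e_r$ is a sum of products of $r$ diagonal entries. Hence $\tilde{\mathbb E}$ is feasible for $D\le c\nu$.

In procedures (a)–(c), every residual is a linear combination of the $Q_j(f(\omega))$. On $\mathcal H$, the functionals in (d) are linear combinations of those in (a)–(c), so the same is true there. Lemma 1(ii) shows that the cost is zero, which is optimal.

The mean of the first state has weight $1/2$ on $|1,-\rangle$ and none on $|1,+\rangle$. The true state has these weights reversed, so the squared distance is at least $1/2$.

Take the least allowed $d$. The choice $b=\nu$ gives $h=O(\nu)$ and $\log d=\Theta(\nu)$, which proves the first claim. The choice $b=1$ gives $d=\nu^{O(1)}$, which proves the second. $\blacksquare$

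**Remark 2.** For D-QST, and for I-QST with $n=2$, Theorem 1 solves the first family in polynomial time. A standard moment relaxation that determines the state on this family has size $d^{\Omega(\log d)}$.

## VI. Conclusion

For stable, well-conditioned measurements on a fixed number of copies, the full-rank condition of [1] can be relaxed by $O(\log^2d)$ while keeping polynomial running time and $O(1/N)$ MSE. Under the randomized ETH, this is optimal for distinct states and for two identical copies. For $n$ identical copies, the exponent of the logarithm becomes $n$.

For $n\ge3$ identical copies, a factor $(\log\log d)^n$ remains between our bounds. The lower bounds are worst-case statements and do not exclude fast methods for particular measurements. Detector and process tomography are not treated here.

## Appendix: Several lemmas

Let $L_1,\dots,L_q$ be linear maps from a space $\mathcal L$ to Euclidean spaces. Equip the quotient of $\mathcal L$ by their common kernel with the norm $(\sum_j\|L_jX\|^2)^{1/2}$. The *leverage* of $L_j$ in this family is its squared Hilbert–Schmidt norm on the quotient. The leverages sum to at most $\dim\mathcal L$. Below, $k\ge1$.

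**Lemma 2.** Let $\mathcal L$ be a space of real $n$-linear forms on $\mathbb R^m$, with $\dim\mathcal L\le k$. Let $u_{ij}$, for $1\le i\le n$ and $1\le j\le s$, be independent sign vectors, where $s^n\ge2^{n+3}k$. With probability at least $1/2$, every $X\in\mathcal L$ satisfies
$$\|X\|\le\big(m(s+1)\big)^n\max_{i,j}\|X\times_iu_{ij}\|,$$
where $\times_i$ denotes contraction in the $i$th argument.

*Proof.* Draw additional sign vectors $u_{10},\dots,u_{n0}$. Consider the $(s+1)^n$ functionals $X\mapsto X(u_{1j_1},\dots,u_{nj_n})$. By symmetry, the one with all indices zero has expected leverage at most $2^{-n-3}$.

Call the additional tuple *good* if this leverage is at most $1/2$. Two applications of Markov's inequality show that, with probability at least $1/2$ over the original vectors, the fraction of tuples that are not good is at most $2^{-n-1}$.

For a good tuple, $X(u_{10},\dots,u_{n0})^2$ is at most the sum of the squares of the other functionals. Each of these involves an original vector. Thus
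$$|X(u_{10},\dots,u_{n0})|\le\big(m(s+1)\big)^{n/2}\max_{i,j\ge1}\|X\times_iu_{ij}\|.$$
Fix coordinates $a_1,\dots,a_n$. By a union bound, some tuple is good under all $2^n$ choices of whether to flip coordinate $a_i$ of $u_{i0}$. The alternating sum of $X$ over these tuples is $\pm2^nX_{a_1\dots a_n}$. Every entry of $X$ therefore obeys the last bound. $\blacksquare$

**Lemma 3.** There is $K=O(k)$ with the following property. Let $\mathcal L$ be a space of real matrices with at most $m$ rows and columns, with $\dim\mathcal L\le k$. Let $u_j,v_c$ be independent sign vectors. With probability at least $2^{-O(\sqrt k)}$, every $X\in\mathcal L$ satisfies
$$\|X\|\le2^{O(\sqrt k)}m^2\max_{jc\le K}|u_j^TXv_c|.$$

*Proof.* Pad the matrices with zeros to size $m\times m$. Put $s=\lceil\sqrt{32k}\rceil$ and $K=C_0s^2$, where $C_0$ is a large integer. Let $E$ be the event that the conclusion of Lemma 2 holds for the first $s$ vectors on each side.

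Let $E_u$ be the event that, for every $j\le s$, the map $X\mapsto X^Tu_j$ has leverage at most $2k/j$ among the first $j$ such maps. Define $E_v$ in the same way. Condition on the two unordered collections of $s$ vectors, which determine $E$, and reveal each order backwards. At every stage at least half of the remaining vectors meet the leverage bound. Hence
$$\Pr(E\cap E_u\cap E_v)\ge4^{-s}/2. \tag{15}$$

We use the following deviation inequality [24, Theorem 1.4]. Let $V$ have $q$ independent sign vectors as rows, and let $\mathcal T$ have Gaussian width $w$ and lie in the unit ball. With probability at least $1-e^{-t^2}$,
$$\sup_{x\in\mathcal T}\big|\|Vx\|-\sqrt q\|x\|\big|\le C(w+t).$$

Fix vectors $u_j$ satisfying $E_u$, and put $a_j(X)^2=\sum_{i\le j}\|X^Tu_i\|^2$. The ellipsoid $\{X^Tu_j:X\in\mathcal L,\ a_j(X)\le1\}$ lies in the unit ball and has width at most $\sqrt{2k/j}$. Apply the inequality to $v_1,\dots,v_q$, with $q=\lfloor K/j\rfloor$ and $t=c\sqrt q$. Except with probability $e^{-c^2C_0s}$, every $X\in\mathcal L$ satisfies
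$$\|X^Tu_j\|\le\mu(X)+a_j(X)/2,\qquad\mu(X):=\max_{ic\le K}|u_i^TXv_c|.$$
If this holds for all $j\le s$, then $a_j\le2a_{j-1}+2\mu$, and so $a_s\le2^{s+1}\mu$.

The same argument bounds $\|Xv_c\|$ for $c\le s$. For large $C_0$, the total failure probability is at most $4^{-s}/4$. Subtract this from (15) and apply $E$. $\blacksquare$

**Lemma 4.** Consider $r+s$ rational polynomial equations in $x_1,\dots,x_r,y_1,\dots,y_s$. Suppose their only nonlinear monomials are $y_jx_c$ with $jc\le K$. There is a randomized algorithm that changes the coefficients of the allowed monomials by at most $\epsilon$ each and, with probability at least $0.9$, lists the $x$-parts of all real solutions of the perturbed system to accuracy $\epsilon$. The list may contain other points. The running time is $2^{O(\sqrt K)}$ times a polynomial in the input length and $\log(1/\epsilon)$.

*Proof. 1) A small set of monomials.* Put $r_0=r$ and $r_j=\min(r,\lfloor K/j\rfloor)$ for $j\ge1$. Let $\mathcal C$ be the set of integer sequences
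$$c_0\ge c_1\ge\dots\ge c_s\ge0,\qquad c_j\le r_j.$$
The diagram of the partition $(c_1,\dots,c_s)$ is determined by its first $\lfloor\sqrt K\rfloor$ rows and columns. There are at most $2^{-i}\sqrt K$ rows with index in $(2^{-i-1}\sqrt K,2^{-i}\sqrt K]$, and their lengths are at most $2^{i+1}\sqrt K$. The bound $\binom{a+b}a\le(e(1+b/a))^a$ leaves $\exp(O((i+1)2^{-i}\sqrt K))$ choices for these rows. Multiplying over $i\ge0$, and doing the same for columns, gives
$$D:=|\mathcal C|\le(r+1)2^{O(\sqrt K)}.$$

*2) A determinant that vanishes at solutions.* Introduce $x_0,y_0$ to make the equations bilinear, and index the equations by $\ell=-s,\dots,r-1$. Add the equation $y_0\sum_{a=0}^r\xi_ax_a=0$ with index $r$. The system becomes $G(x)y=0$, where column $j$ of $G(x)$ is linear in $x_0,\dots,x_{r_j}$.

For $c\in\mathcal C$, expand the minor
$$\det\big(G_{c_i-i,\,j}(x)\big)_{i,j=0}^s=\sum_{c'\in\mathcal C}M_{cc'}\,x_{c'_0}\cdots x_{c'_s}. \tag{16}$$
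Only sequences in $\mathcal C$ occur, because the $r_j$ are nonincreasing and sorting preserves the bounds. Put $\mathcal R(\xi)=\det M$.

A solution with $x_0=y_0=1$ makes all the minors vanish. Its monomials then form a nonzero vector in $\ker M$. Hence, for each real solution of the original $r+s$ equations, the linear form $\xi_0+\sum_{a\ge1}\xi_ax_a$ divides $\mathcal R$.

*3) The determinant is generically nonzero.* Choose $G_{\ell j}=x_{\ell+j}$ when $0\le\ell+j\le r_j$, and zero otherwise. Row $r$ is then $(x_r,0,\dots,0)$, which has the required form.

In (16), the identity permutation contributes $x_{c_0}\cdots x_{c_s}$. The numbers $c_i-i$ are strictly decreasing. By the rearrangement inequality, every other nonzero term has a strictly larger sum of squared indices. Ordering $\mathcal C$ by this sum makes $M$ unitriangular.

Thus $\det M$ is a nonzero polynomial in $\xi$ and the coefficients of the system. Its degree is at most $(s+1)D$. Perturb each coefficient independently on a grid of $100(s+1)D$ points in $[0,\epsilon]$. By the Schwartz–Zippel lemma, $\mathcal R\not\equiv0$ with probability at least $0.99$.

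*4) Extracting the solutions.* The degree of $\mathcal R$ in $\xi$ is at most $D$. For a solution $x$, write
$$\mathcal R=\Big(\xi_0+\sum_{a\ge1}\xi_ax_a\Big)^\mu\mathcal R_1$$
with $\mu$ maximal. Choose $\xi_1,\dots,\xi_r$ uniformly from $\{1,\dots,100D^2\}$. With probability at least $0.99$, for all of the at most $D$ such factors, $\mathcal R_1$ is nonzero at $\xi_0=-\sum_{a\ge1}\xi_ax_a$. This value of $\xi_0$ is then a root of multiplicity $\mu$, and at that root
$$x_a=\frac{\partial_{\xi_a}\partial_{\xi_0}^{\mu-1}\mathcal R}{\partial_{\xi_0}^{\mu}\mathcal R}.$$
The algorithm evaluates these ratios at every real root.

For rational $\xi$, the matrix $M$ is found by evaluating (16) at $x_a=p_a^t$, for distinct primes $p_a$ and $0\le t<D$, and solving Vandermonde systems. Interpolation then gives $\mathcal R$ and each $\partial_{\xi_a}\mathcal R$ as polynomials in $\xi_0$. These operations, univariate root isolation and evaluation all take time polynomial in $D$, the input length and $\log(1/\epsilon)$. $\blacksquare$
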